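# Mesh Sharding Is Near-Optimal for Whole Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

SPMD partitioners such as PartIR and GSPMD distribute a tensor program by assigning the axes of a device mesh to loop dimensions. These shardings are a tiny fraction of the ways to distribute the program's scalar operations, and we ask what the restriction costs. We consider einsum-like ops with at most $r$ loop dimensions, and count per-device work and communication. Mesh sharding is: 1) **Near-optimal:** it comes within a factor $C_r$ of the best assignment of individual loop iterations to devices, whatever the number of ops, the tensor sizes and the number of devices; 2) **Computable:** for fixed $r$, such a sharding can be found in randomized polynomial time on every program graph; and 3) **Obstructed only by twists:** one layout per op suffices exactly for the graphs in which no cycle permutes dimensions, and $r!$ layouts always suffice. Against executions that may also recompute values, the loss is at most polylogarithmic in the number of devices, and no constant bound holds.

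## 1 Introduction

Large models run on many accelerators, and their distribution is usually delegated to a partitioner. GSPMD [2] and PartIR [1] arrange the devices in a mesh and let each mesh axis split a loop dimension. Batch, model and optimizer sharding all have this form. Automatic tools search the same space [3–8], so their optimality guarantees, when they have any, are relative to it. This leaves two questions open. Does the space contain a good strategy for every program? Can a compiler find one efficiently?

For a single op, the first question has a classical answer. The Box Theorem [9] replaces any set of iterations by a box of the same volume with no larger projections, and so with no larger operands. But it cannot be applied op by op. A good strategy avoids moving its largest tensors, because their producers and consumers agree on where the entries live. Boxes chosen independently need not agree, and one extra resharding can cost more than the entire original strategy. Agreement may also be approximate, and may drift over thousands of ops.

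We answer both questions with a rule that turns an arbitrary set of iterations into a *random* mesh layout. The rule preserves operand sizes up to a constant, and it gives nearly equal distributions to a producer and a consumer that nearly agree. These distributions solve a small linear program, which we round by propagating layouts through the graph.

### 1.1 Contributions

- A proof that mesh sharding is within a constant factor of arbitrary placements, for every op and every tensor at once. The constant does not depend on the length of the program (Theorem 1).
- A polynomial-time partitioner with this guarantee. Its linear program is also a whole-program lower bound that is tight up to a constant (Sections 4 and 5).
- An exact description of the graphs on which one layout per op suffices. It separates the harmless propagation conflicts of [1] from those that cost a polynomial factor (Theorem 2).
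- Upper and lower bounds, both polylogarithmic, on the loss against executions with recomputation (Theorem 3).

Complete proofs are in the appendices.

## 2 Background

### 2.1 Tensor programs

A *program* is a finite directed multigraph $(V,E)$ without self-loops. Each op $v\in V$ has at most $r$ loop dimensions, where $r\ge1$. Dimension $i$ has size $n_i$, a power of two, and the iteration space is $I_v=\prod_i\{0,\dots,n_i-1\}$. Logarithms have base two.

An edge $e$ from $u$ to $v$ carries a tensor with index set $T_e$. The dimensions of the tensor are identified with distinct dimensions of $u$, and with distinct dimensions of $v$, of the same sizes. We write $\pi$ for both projections $I_u\to T_e$ and $I_v\to T_e$. Entry $t$ is an associative, commutative reduction of contributions from the iterations $x\in I_u$ with $\pi(x)=t$. Iteration $y\in I_v$ reads entry $\pi(y)$.

This covers contractions, element-wise ops, broadcasts, reductions and transpositions. An input is an op without operands, and executing one of its iterations means holding that entry.

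### 2.2 Executions and their cost

There are $P=2^m$ devices. An *execution* gives each device $d$ a set $A_v(d)\subseteq I_v$ for each op $v$, and these sets cover $I_v$. It also lists messages for each edge. A message is one word, holding an entry or a partial reduction of one entry. After the messages, every device must have the entries it reads.

Let $W_v=\max_d|A_v(d)|$. Let $H_e$ be the largest total number of words that one device sends and receives for $e$. Given nonnegative weights $\gamma_v$ and $\beta_e$, the *cost* is
$$\sum_{v\in V}\gamma_vW_v+\sum_{e\in E}\beta_eH_e .$$
This is the bulk-synchronous cost [10] without latency terms.

A *placement* is an execution in which each iteration is executed exactly once. We assume no regularity or load balance. The least cost of a placement is $\mathrm{OPT}$.

### 2.3 Meshes and shardings

We view the devices as the mesh $\{0,1\}^m$. A larger mesh axis is a group of binary axes.

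A *layout* $\lambda$ of an op or tensor maps some of the $m$ axes injectively to binary digits of its indices. The number of axes used is $|\lambda|$. The *tile* of device $d$ consists of the points whose digit $\lambda(j)$ equals $d_j$ for each used axis $j$. Unused axes replicate. In PartIR terms, an axis that splits a result dimension is a `#tile` loop, and one that splits a reduced dimension is a `#sum` loop.

A *sharding* gives each op a nonempty set $S_v$ of layouts. Each device executes the union of its tiles. Our upper bounds also hold if each layout runs as a separate copy of the op. A sharding is *simple* if every op has one layout.

For an edge $e$ at $v$, the *restriction* $\lambda_e$ of a layout of $v$ keeps the axes that split dimensions of $T_e$. The *footprint*
$$\varphi_e(\lambda)=|T_e|\,2^{-|\lambda_e|}$$
is the number of entries that a tile touches. If every used axis is kept, $\lambda$ is *aligned* with $e$. When discussing $e$, we identify the aligned layouts of its two ends with layouts of $T_e$. All other layouts of the two ends count as distinct.

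### 2.4 Conflicts and twists

Each edge defines a partial bijection between the dimensions of its ends. Take a simple cycle of the underlying undirected multigraph, where two parallel edges count as a cycle. Composing the bijections around it gives a partial map on the dimensions of one op. The cycle is a *twist* if this map permutes some set of dimensions nontrivially. Compare:

```
y = x @ x.T    # reads x[i,k] and x[j,k]: no twist
y = x + x.T    # reads x[i,j] and x[j,i]: a twist
```

Splitting the rows of `x` causes a propagation conflict in both programs, and the first is an example from [1]. But its cycle brings back only the column dimension, which it fixes. The second cycle exchanges rows and columns. There, every simple sharding that splits `x` must communicate. A placement that keeps $(i,j)$ and $(j,i)$ together need not.

A program is twist-free if the dimensions of each op can be ordered so that every edge preserves the order. A standard Transformer block in einsum form qualifies, together with its backward pass: order dimensions by kind, with query positions just before key positions.

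## 3 Meshes suffice

**Theorem 1 (Near-optimality).** *Let $C_r=800\cdot3^r(r!)^2$.*

*(a) For every placement, with loads $W_v$ and $H_e$, there is a random sharding with at most $r!$ layouts per op whose loads satisfy $\mathbb EW'_v\le C_rW_v$ and $\mathbb EH'_e\le C_rH_e$ for all $v$ and $e$.*

*(b) A randomized algorithm finds a sharding with at most $r!$ layouts per op and expected cost at most $C_r\cdot\mathrm{OPT}$. Its expected running time is polynomial in $(m+r)^r$ and the length of the input, with sizes and weights in binary.*

*(c) On twist-free programs, the shardings in (a) and (b) are simple.*

*(d) The value $\mathrm{LP}$ of the linear program in Section 4.1 satisfies $\mathrm{LP}/(24\cdot3^r)\le\mathrm{OPT}\le33(r!)^2\,\mathrm{LP}$.*

The hypothesis of part (c) cannot be weakened.

**Theorem 2 (Twists).** *Fix a program graph, with its identifications of dimensions, that has a twist of length $\ell$. For arbitrarily large $P$, there are sizes and weights for which $\mathrm{OPT}>0$ and every simple sharding costs at least $P^{2/(r\ell)}\,\mathrm{OPT}/(\ell\,r!)$. For `x + x.T`, the ratio can be at least $P/4$.*

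General executions can replicate work to avoid communication. They can also keep a received tensor for several consumers, which we model by inserting a copy op after the producer.

**Theorem 3 (Recomputation).**

*(a) For every execution there is a sharding whose cost is larger by a factor of at most $5(m+1)^{2r}(4m+4r+6)^r$.*

*(b) For $r=4$ and arbitrarily large $P$, there are programs on which every sharding costs $\Omega\big(\sqrt{\log P/\log\log P}\big)$ times as much as some execution.*

## 4 From placements to fractional shardings

### 4.1 A linear program

A *block layout* is a list $(i_1,a_1),\dots,(i_s,a_s)$ of distinct dimensions and positive counts, with $a_j\le\log n_{i_j}$ and $\sum_j a_j\le m$. The first $a_1$ axes split the leading digits of $i_1$, the next $a_2$ split those of $i_2$, and so on. An op has at most $r!\binom{m+r}{r}\le(m+r)^r$ block layouts.

A *fractional sharding* gives each op a probability distribution $\mu_v$ on its block layouts. We extend $\mu_v$ by zero to other layouts. For each op $v$, and each edge $e$ from $u$ to $v$, put
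$$w_v=\sum_\lambda\mu_v(\lambda)\,|I_v|\,2^{-|\lambda|},\qquad c_e=\sum_\lambda\varphi_e(\lambda)\,\big|\mu_u(\lambda)-\mu_v(\lambda)\big|.$$
An unaligned layout thus pays its whole footprint, and an aligned layout pays only where the two ends disagree. Minimizing $\sum_v\gamma_vw_v+\sum_e\beta_ec_e$ is a linear program, whose value we call $\mathrm{LP}$.

Although it mentions only block layouts, this program is a relaxation of all placements, up to a constant.

**Proposition 4.** *For every placement there is a fractional sharding with $w_v\le2W_v$ and $c_e\le24\cdot3^rH_e$ for all $v$ and $e$.*

### 4.2 The first-passage rule

Take an iteration space $I$, a set $A\subseteq I$ and a point $x\in A$. Order the dimensions as $1,\dots,k$, and fix a shift $U\in[0,1)$. For $0\le i\le k$, let $g_i(x)$ be the density of $A$ among the points that agree with $x$ in the first $i$ coordinates. Then $g_0=|A|/|I|$ and $g_k(x)=1$. Put
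$$b_i=\big\lfloor U+\log\max(1/P,g_0,\dots,g_i)\big\rfloor,\qquad a_i=b_i-b_{i-1}.$$
The layout $\Lambda(A,x)$ is $(1,a_1),\dots,(k,a_k)$, with zero counts omitted.

In words, we reveal the coordinates of $x$ one at a time. Whenever the density passes a new shifted power of two, the dimension just revealed receives the next axis. If $A$ is a tile, the rule recovers its split factors. If $A=\{(i,j):i+j\equiv0\bmod P\}$ in a large matrix, it gives all axes to the dimension revealed second.

Given a placement, we choose $X\in I_v$, the order and $U$ uniformly and independently. Let $d$ be the device that executes $X$, and let $\mu_v$ be the distribution of $\Lambda(A_v(d),X)$.

**Proof sketch.** The densities $g_i(X)$ form a martingale, which bounds the expected footprint by a constant times the size of the projection of $A$. This pays for entries touched by several devices. The remaining entries have the same owner at both ends of the edge. Applying the rule to those entries directly gives one measure on layouts of the tensor, and both $\mu_u$ and $\mu_v$ are close to it. Appendix A has the full proof.

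## 5 Rounding by propagation

Independent samples from the $\mu_v$ would disagree across most edges. Standard correlated sampling needs a global name for each layout, and conflicts make such names ambiguous. We therefore sample *sets* of layouts and let propagation choose within them.

Two dimensions have the same *colour* if a chain of edges identifies them, as in [6]. The *type* of a block layout is its list with each dimension replaced by its colour. Let $N\le r!$ be the largest number of block layouts of one op that share a type. Given a fractional sharding, the algorithm is as follows.

1. **Choose lengths.** Draw one uniform $\theta\in(0,1)$. For each op $v$, let $L_v$ be the least $\ell$ with $\mu_v(\{\lambda:|\lambda|\le\ell\})\ge\theta$.
2. **Choose candidates.** Draw independent pairs $(\sigma,\eta)$, shared by all ops, with $\sigma$ a uniform type and $\eta$ uniform in $(0,1)$. Each pair offers $v$ the layouts $\lambda$ of type $\sigma$ with $|\lambda|=L_v$ and $\mu_v(\lambda)\ge\eta$. Let $B_v$ be the first nonempty offer to $v$.
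3. **Propagate.** Call an edge from $u$ to $v$ *matched* if $B_u=B_v$. In each connected component of the matched edges, pick one op $v$ and one layout in $B_v$. Carry it along matched edges in both directions. Let $S_u$ be the set of layouts that reach $u$.

Step 3 is propagation in the style of [1], with one seed per region and a barrier on each unmatched edge.

**Proposition 5.** *Let $\tau=1$ if the program is twist-free, and $\tau=N$ otherwise. The resulting sharding has $|S_v|\le\tau$, and its loads satisfy*
$$\mathbb EW'_v\le\tau w_v,\qquad\mathbb EH'_e\le33N\tau\,c_e .$$
*Some random placement satisfies the same two inequalities.*

Appendix B proves this and deduces Theorem 1.

## 6 Discussion and limitations

**Constants.** Our constants are too large to certify a practical plan, and we have not implemented the algorithm. The dependence on $r$ is often milder than $C_r$ suggests. Suppose each tensor omits at most $q$ dimensions of each adjacent op. On twist-free programs, the proofs then give the factor $O(N(3^q+r))$. If no op has two dimensions of one colour, $N=1$.

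**Overlap and fusion.** Suppose no device in a placement executes more than a fraction $\alpha/P$ of any op. Inequalities (2) and (3) of Appendix A then bound $\mathrm{LP}$ by $O_r(\alpha)$ times the *average* over devices of their total weighted work and traffic. For balanced placements, overlapping or interleaving ops therefore gains only a constant factor over our sharding.

**Memory.** By Lemma A.2, the expected footprint of a tensor under $\mu_v$ is at most $4\cdot3^r\max_d|\pi(A_v(d))|$. Rounding multiplies this by at most $N$ (Lemma B.2). So footprints are preserved in expectation. We do not enforce hard memory limits.

**Outside the model.** All links have the same bandwidth, and ops are charged one after another, so hierarchical networks and pipelining are not covered. Neither are convolutions, data-dependent indexing, general reshapes or algebraic changes such as Strassen multiplication. Theorem 3(a) is an existence statement, and its exponent does not match that of part (b).

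## 7 Related work

PartIR [1] supplies our view of shardings as tiling and reduction loops, and our starting point on conflicts. TOAST [6] identifies conflicts by static analysis and searches over their resolutions. Alpa [3] solves an integer program, and AutoParallel [8] uses message passing and local search. Tofu [4], EinDecomp [5] and SMART-Sharding [7] use dynamic programs that exploit chains, trees or few live tensors. These systems use more detailed cost models than ours, but do not compare against arbitrary placements. We know of no earlier constant-factor guarantee for general graphs.

Choosing alignments is NP-hard [11]. Banerjee, Ding and Reeser [12] prove hardness of approximation for matrix tiling through signed graphs, whose unbalanced cycles are the two-dimensional analogue of twists. Our algorithm may use several layouts on such cycles. Communication-free partitions that are not axis-parallel go back at least to [13].

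Projection inequalities give communication lower bounds for matrix multiplication and other loop nests [14, 15]. Later work treats compound kernels [16, 17]. Our count of shared entries is the hypergraph cut measure of [18]. Lemma A.2 is a pointwise form of the chain-rule argument behind such inequalities; see [19]. Ellis et al. [20] show that sets nearly extremal for these inequalities are close to boxes. We need a different kind of stability, for sets that may be far from every box.

Step 2 of our algorithm adapts the rounding of Kleinberg and Tardos [21], and step 1 is the threshold rounding used for line metrics [22]. Lemma D.1(iii) is a dyadic uniformization argument in the spirit of [23].

## 8 Conclusion and Future Work

For einsum-like programs of bounded rank, mesh shardings lose only a constant factor against arbitrary placements, and a linear program followed by propagation finds one that does. Twists are the only reason to give an op several layouts for this guarantee. The main open directions are practical constants, hierarchical networks and the right polylogarithmic factor under recomputation.

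## A Analysis of the first-passage rule

Fix $I$, an order of its $k$ dimensions and a nonempty set $A\subseteq I$. Fix also a projection $\pi:I\to T$, with footprint function $\varphi$. Let $Q$ be the set of dimensions that $\pi$ omits, and put $q=|Q|$ and $G=\max(1/P,|A|/|I|)$. Below, $X\in I$ and $U$ are uniform, and $\mathbb E[F;\mathcal E]$ means $\mathbb E[F\mathbf 1_{\mathcal E}]$.

The densities $g_i(x)$ are defined for all $x\in I$. Put $\rho_i=g_i/g_{i-1}$, with $\rho_i=1$ when $g_{i-1}=0$. Then $\rho_i$ depends only on $x_1,\dots,x_i$, and its average over $x_i$ is 1. In particular $\rho_i\le n_i$.

For $x\in A$, step $i$ increases $\log\max(1/P,g_0,\dots,g_i)$ by some $y_i$ with $0\le y_i\le\log\max(1,\rho_i)$. The count $a_i$ equals $\lfloor y_i\rfloor$ or $\lceil y_i\rceil$, and its mean over $U$ is $y_i$. Hence
$$0\le a_i\le\log n_i,\qquad2^{a_i}\le1+2\rho_i.\tag{1}$$
Also $b_k=0$ and $b_0\ge-m$. So $\Lambda=\Lambda(A,x)$ is a block layout with $|\Lambda|=-b_0$. Writing $R=\prod_{i\in Q}2^{a_i}$, we have
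$$2^{-|\Lambda|}\le2G,\qquad\varphi(\Lambda)=|T|\,2^{-|\Lambda|}R\le2G|T|R.\tag{2}$$

**Lemma A.1 (Averaging).** *Let $J$ be a set of dimensions, and fix the coordinates outside $J$. The average of $\prod_{j\in J}(1+2\rho_j)$ over the coordinates in $J$ is $3^{|J|}$.*

*Proof.* Average first over $x_j$ for the largest $j\in J$. Only the factor $1+2\rho_j$ depends on it, and that factor has average 3. Repeat. ∎

**Lemma A.2 (Footprint).** *For each $t\in T$, we have $\mathbb E[\varphi(\Lambda(A,X));\,X\in A,\ \pi(X)=t]\le2G\cdot3^q$.*

*Proof.* The event $\pi(X)=t$ has probability $1/|T|$. Apply (2), then (1), then Lemma A.1 with $J=Q$. ∎

**Lemma A.3 (Stability).** *Let $A^\circ=\pi^{-1}(Z)\subseteq A$ for some $Z\subseteq T$. For $X\in A^\circ$, write $\Lambda=\Lambda(A,X)$ and $\Lambda^\circ=\Lambda(A^\circ,X)$. Then $\Lambda^\circ$ is aligned, and equals $\Lambda(Z,\pi(X))$ computed in $T$ with the induced order. Moreover,*
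$$\mathbb E\big[\varphi(\Lambda)+\varphi(\Lambda^\circ);\,X\in A^\circ,\ \Lambda\ne\Lambda^\circ\big]\le G\,(6r+2\cdot3^q)\,|T|\,\delta,\qquad\text{where }\delta=\frac{|A\setminus A^\circ|}{|I|}.$$

*Proof.* Let $g_i^\circ$ be the densities of $A^\circ$. They are the corresponding densities of $Z$, and $g_i^\circ=g_{i-1}^\circ$ for $i\in Q$. This proves the first claim.

For $x\in A^\circ$, put $\varepsilon_i=(g_i-g_i^\circ)/g_i^\circ\ge0$. Consider a subcube that fixes the first $i$ coordinates and meets $A^\circ$. The sum of $\varepsilon_i$ over its points in $A^\circ$ equals its number of points in $A\setminus A^\circ$. Therefore $\mathbb E[\varepsilon_i;X\in A^\circ]\le\delta$.

By (2) for $A^\circ$, we have $\varphi(\Lambda^\circ)\le2G|T|$. Since $R\ge1$,
$$\big(\varphi(\Lambda)+\varphi(\Lambda^\circ)\big)\mathbf 1_{\Lambda\ne\Lambda^\circ}\le2G|T|\,\big(2\cdot\mathbf 1_{\Lambda\ne\Lambda^\circ}+(R-1)\big).$$
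We bound the two terms on the right.

The layouts can differ only if $\lfloor U+\log g_i\rfloor\ne\lfloor U+\log g_i^\circ\rfloor$ for some $i<k$. For fixed $x$ and $i$, this has probability at most $\log(1+\varepsilon_i)\le\frac32\varepsilon_i$. Thus
$$\Pr[X\in A^\circ,\ \Lambda\ne\Lambda^\circ]\le\tfrac32r\delta.$$

For the second term, telescoping and (1) give
$$R-1\le\sum_{i\in Q}(2^{a_i}-1)\prod_{j\in Q,\ j>i}(1+2\rho_j).$$
The mean of $2^{a_i}$ over $U$ is the value at $y_i$ of the piecewise linear function that agrees with $2^y$ at the integers. This function has slope at most $2^y$, so $\mathbb E_U[2^{a_i}-1]\le\frac32(2^{y_i}-1)$. For $i\in Q$ and $x\in A^\circ$, we have $\rho_i\le g_i/g_{i-1}^\circ=1+\varepsilon_i$. Hence $\mathbb E_U[2^{a_i}-1]\le\frac32\varepsilon_i$.

Neither $\varepsilon_i$ nor membership in $A^\circ$ depends on the coordinates $j\in Q$ with $j>i$. Averaging over them with Lemma A.1 gives
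$$\mathbb E[R-1;X\in A^\circ]\le\tfrac32\delta\sum_{s=0}^{q-1}3^s\le\tfrac34\,3^q\delta.$$
The total is at most $2G|T|\,(3r+\frac34\,3^q)\,\delta$, which implies the claim. ∎

**Proof of Proposition 4.** Use the distributions $\mu_v$ of Section 4.2, and put $G_v(d)=\max(1/P,|A_v(d)|/|I_v|)$. Then $\sum_dG_v(d)\le2$ and $|I_v|G_v(d)\le W_v$. So (2) gives $w_v\le2W_v$.

Fix an edge $e$ from $u$ to $v$. A device *touches* an entry if it contributes to it or reads it. Let $Z(d)$ be the set of entries touched only by $d$, and call an entry *shared* if several devices touch it. Let $h(d)$ be the number of shared entries that $d$ touches.

Suppose $d$ touches $t$ but sends and receives no word for it. Then $d$ contributes to $t$. No other device computes that contribution, so no other device reads $t$. Every entry has a reader, so $d$ reads $t$, and must compute all its contributions. Thus $t\in Z(d)$. It follows that $d$ sends or receives at least $h(d)$ words, and $h(d)\le H_e$.

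Now choose $Y\in T_e$, an order and a shift uniformly. If $Y\in Z(d)$ for some $d$, output $\Lambda(Z(d),Y)$, and otherwise output nothing. Let $\nu$ be the resulting measure on layouts. Write $\|\xi\|=\sum_\lambda\varphi_e(\lambda)|\xi(\lambda)|$.

Couple $\nu$ with $\mu_u$ by taking $Y=\pi(X)$, the induced order and the same shift. In the notation of Lemma A.3,
$$\|\mu_u-\nu\|\le\mathbb E[\varphi_e(\Lambda);\,Y\text{ shared}]+\mathbb E[\varphi_e(\Lambda)+\varphi_e(\Lambda^\circ);\,Y\text{ not shared},\ \Lambda\ne\Lambda^\circ].$$
Split both terms according to the device $d$ that executes $X$. By Lemma A.2, device $d$ contributes at most $2G_u(d)3^qh(d)$ to the first. For the second, apply Lemma A.3 with $A=A_u(d)$ and $Z=Z(d)$. The set $A\setminus A^\circ$ projects to shared entries touched by $d$, so $|T_e|\delta\le h(d)$.

The same argument applies at $v$, with the same $\nu$. Let $q$ be the larger of its values at the two ends. The triangle inequality gives
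$$c_e\le(6r+4\cdot3^q)\sum_d\big(G_u(d)+G_v(d)\big)\,h(d).\tag{3}$$
This is at most $(24r+16\cdot3^q)H_e\le24\cdot3^rH_e$. ∎

## B Analysis of the rounding

We first bound the cost of moving a tensor along an edge $e$ from $u$ to $v$.

**Lemma B.1 (Transfer).**

*(i) Suppose $u$ runs in layout $\lambda$, and each device needs its tiles under a nonempty set $\mathcal K$ of layouts of $T_e$. If $\lambda$ is aligned, $3\sum_{\kappa\in\mathcal K}\varphi_e(\kappa)$ words per device suffice. Otherwise $2\varphi_e(\lambda)$ more suffice.*

*(ii) In a placement, a device needs at most two words per entry that it contributes to and two per entry that it reads. Entries touched by one device need none.*

*Proof.* (i) Each tile of $\lambda_e$ has $|T_e|2^{-|\lambda_e|}$ entries and belongs to $P2^{-|\lambda_e|}$ devices. Divide its entries evenly among these devices. Each device then *owns* at most $\lceil|T_e|/P\rceil$ entries, which is at most any footprint.

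If $\lambda$ is unaligned, consider the devices that agree with an entry's owner on all axes except those that split reduced dimensions. They hold disjoint parts of the reduction. Pass a running reduction through them, ending at the owner. This costs a device at most $2\varphi_e(\lambda)$ words in total.

Then pass each entry from its owner along a chain through the devices that need it. This costs one word per entry owned and two per entry needed.

(ii) Use one chain through the contributors and then the readers. ∎

**Lemma B.2 (Candidates).** *We have $\Pr[\lambda\in B_v]\le N\mu_v(\lambda)$ for all $v$ and $\lambda$. For either end $u$ of an edge $e$,*
$$\mathbb E\big[|T_e|\,2^{-L_u};\,e\text{ unmatched}\big]\le(N+4)\,c_e.$$

*Proof.* Let $M$ be the number of types. Let $p_v(\ell)=\Pr[L_v=\ell]$, which is the $\mu_v$-mass of layouts of length $\ell$. Given $L_v=\ell$, a pair makes a nonempty offer with probability at least $p_v(\ell)/(NM)$. It offers a given $\lambda$ of length $\ell$ with probability $\mu_v(\lambda)/M$. So the first nonempty offer contains $\lambda$ with probability at most $N\mu_v(\lambda)/p_v(\ell)$. This proves the first claim.

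Let $v$ be the other end of $e$, and put $\Delta_\ell=\sum_{|\lambda|=\ell}|\mu_u(\lambda)-\mu_v(\lambda)|$. The distribution functions of $L_u$ and $L_v$ differ by at most $\sum_{j\le\ell}\Delta_j$, both at $\ell-1$ and at $\ell$. Hence
$$\Pr[L_u=\ell,\ L_v\ne\ell]\le2\sum_{j\le\ell}\Delta_j.$$

Given $L_u=L_v=\ell$, a pair makes different offers to $u$ and $v$ with probability at most $\Delta_\ell/M$. The edge is matched if the two offers coincide at the first pair for which either is nonempty. So it is unmatched with conditional probability at most $N\Delta_\ell/p_u(\ell)$. Since $\Pr[L_u=L_v=\ell]\le p_u(\ell)$, the expectation is at most
$$|T_e|\sum_\ell2^{-\ell}\Big(N\Delta_\ell+2\sum_{j\le\ell}\Delta_j\Big)\le(N+4)\,|T_e|\sum_\ell2^{-\ell}\Delta_\ell\le(N+4)\,c_e.$$
The last step uses $\varphi_e(\lambda)\ge|T_e|2^{-|\lambda|}$. ∎

**Proof of Proposition 5.** A matched edge maps $B_u$ bijectively to $B_v$. So $\emptyset\ne S_v\subseteq B_v$, and $|S_v|\le N$.

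Suppose the program is twist-free. Let $J_v$ be the set of dimensions split by some member of $B_v$. A matched edge maps $J_u$ onto $J_v$. Every simple cycle of matched edges therefore permutes these dimensions, and must fix them all. Propagate the seed along a spanning tree of its component. Each remaining matched edge closes a simple cycle, so the layouts at its ends already agree. Hence $|S_v|=1$.

In both cases $W'_v\le\tau|I_v|2^{-L_v}$, which has mean $\tau w_v$.

On a matched edge, $S_u=S_v$ and these layouts are aligned, so no communication is needed. On an unmatched edge, Lemma B.1(i) gives
$$H'_e\le3\sum_{\lambda\in S_u}\varphi_e(\lambda)+3\sum_{\lambda\in S_v}\varphi_e(\lambda).\tag{4}$$
Unaligned layouts enter $c_e$ with their whole mass. By Lemma B.2, their expected total footprint is at most $Nc_e$. Each end $u$ also has at most $\tau$ aligned layouts, of footprint $|T_e|2^{-L_u}$. The second claim of Lemma B.2 now gives
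$$\mathbb EH'_e\le3\big(N+2\tau(N+4)\big)c_e\le33N\tau\,c_e.$$

To obtain a placement, assign $x\in I_v$ to the lexicographically least device that has $x$ in one of its tiles. Work does not increase. On a matched edge, this device is the same function of $\pi(x)$ at both ends, so no entry is shared. On other edges, (4) holds by Lemma B.1(ii). ∎

**Proof of Theorem 1.** Propositions 4 and 5 compose with factor $33\cdot24\cdot3^rN\tau\le C_r$. This gives (a). Proposition 4 gives the first inequality of (d), and the placement of Proposition 5 gives the second. Rounding an optimal fractional sharding gives the cost bound in (b). Part (c) is the case $\tau=1$.

The linear program has $O((|V|+|E|)(m+r)^r)$ variables and constraints. There are $M\le|V|(m+r)^r$ types. Given $L_v=\ell$, op $v$ waits for at most $NM/p_v(\ell)$ pairs on average. Unconditionally, it waits for at most $(m+1)NM$. The expected running time is therefore polynomial. ∎

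## C The cost of a twist

**Proof of Theorem 2.** Let $J$ be the set of periodic points of the partial map around the twist, and put $k=|J|$. The map has at most $k-2$ fixed points. Give every dimension size $n$, and let $P=n^k$. On the cycle, set $\gamma_v=1/|I_v|$ and $\beta_e=1$. All other weights are zero.

Carry $J$ to each op of the cycle. Assign one device to each multiset of $k$ indices, and place each iteration according to the multiset of its coordinates in $J$. No edge of the cycle communicates, and each device executes at most a fraction $k!/P$ of each op on it. So $0<\mathrm{OPT}\le\ell\,k!/P$.

Now take a simple sharding of cost $\rho/P$. We claim that $\rho\ge n^{2/\ell}$. This is clear if $\rho\ge P$. Otherwise no edge of the cycle communicates, so on these edges each device computes in full every entry it reads.

Suppose the producer of such an edge uses axis $j$. The axis cannot split a reduced dimension, so it splits a digit of the tensor. For every device $d$, that digit equals $d_j$ in all entries that $d$ reads. The consumer must therefore use axis $j$ on the same digit.

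Each op of the cycle leaves at most $\log\rho$ axes unused. So at least $m-\ell\log\rho$ axes are used by all of them. Following such an axis around the cycle shows that it splits a fixed dimension. Hence
$$k\log n-\ell\log\rho\le(k-2)\log n,$$
which proves the claim. The stated ratio follows from $k\le r$.

For `x + x.T`, we have $k=\ell=2$ and $\mathrm{OPT}\le4/P$. Without communication, an axis used by the producer would have to split both dimensions of the consumer. So either the producer is fully replicated or some edge communicates. In both cases the cost is at least 1. ∎

## D Executions with recomputation

### D.1 Upper bound

An *interval layout* splits the leading digits of each dimension, in order, by a possibly empty run of consecutive axes. An op or tensor has at most $K=(m+1)^{2r}$ interval layouts, and their restrictions are again interval layouts. All layouts in this subsection have this form.

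Let $\lambda$ put $a_i$ axes on dimension $i$. Let $M_i$ be the operator that eliminates coordinate $i$ from a nonnegative function by averaging its $n_i2^{-a_i}$ largest values along that coordinate. The *score* $s(A,\lambda)$ is the maximum of $M_1\cdots M_k\mathbf 1_A$ over all orders of the dimensions. Put $L=2m+2r+3$ and $\theta_0=(2L)^{-r}$.

**Lemma D.1 (Scores).**

*(i) If $A\subseteq A'\subseteq I$, then $0\le s(A',\lambda)-s(A,\lambda)\le2^{|\lambda|}|A'\setminus A|/|I|$.*

*(ii) For $Z\subseteq T_e$, we have $s(\pi^{-1}(Z),\lambda)=s(Z,\lambda_e)$.*

*(iii) If $|A|\ge|I|/P$, then $s(A,\lambda)\ge\theta_0$ for some $\lambda$.*

*Proof.* Each $M_i$ is monotone, subadditive and positively homogeneous, and is at most $2^{a_i}$ times the ordinary average. This gives (i). It leaves unchanged a function that does not depend on $x_i$, which gives (ii).

For (iii) we prove the following by induction on the number $k$ of dimensions. Let $p\ge0$ be an integer with $p+k\le m+r$, and let $A$ have density at least $2^{-p}$. Then there are counts $a_i\le\log n_i$ with $\sum_ia_i\le p+k$ and $M_1\cdots M_k\mathbf 1_A\ge L^{-k}$.

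The case $k=0$ is trivial. For $k>0$, let $F$ be the density of $A$ on a uniformly random line in direction $k$. Some $j\in\{0,\dots,p+1\}$ satisfies $\Pr[F\ge2^{-j}/L]\ge2^{j-p-1}$. Otherwise, splitting the range of $F$ at these thresholds would give
$$\mathbb EF<2^{-p-1}+\frac{(p+1)2^{-p}}L+\frac{2^{-p-1}}L\le2^{-p}.$$
Take $a_k=\min(j,\log n_k)$. On lines with $F\ge2^{-j}/L$, we have $M_k\mathbf 1_A=\min(1,2^{a_k}F)\ge1/L$. Apply the induction hypothesis to this set of lines, with $p+1-j$ in place of $p$.

Finally take $p=m$. At most $r$ unit decrements bring $\sum_ia_i$ down to at most $m$, and each loses at most a factor 2. ∎

**Proof of Theorem 3(a).** Draw $\theta$ uniformly from $(0,\theta_0]$ and set
$$S_v=\{\lambda:\max_ds(A_v(d),\lambda)\ge\theta\}.$$
This set is nonempty by (iii). By (i), $\Pr[\lambda\in S_v]\le2^{|\lambda|}W_v/(|I_v|\theta_0)$. So $\mathbb EW'_v\le KW_v/\theta_0$.

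Fix an edge $e$ from $u$ to $v$. Let $Z(d)$ now be the set of entries that $d$ computes in full. Let $Y(d)$ consist of $Z(d)$ and the entries for which $d$ sends or receives a word. Then $|Y(d)\setminus Z(d)|\le H_e$, and $Y(d)$ contains all entries that $d$ reads.

Call a layout $\kappa$ of $T_e$ *needed* if $\max_ds(Y(d),\kappa)\ge\theta$, and *local* if $\max_ds(Z(d),\kappa)\ge\theta$. By (i) and (ii), restrictions of members of $S_v$ are needed, and local layouts belong to $S_u$.

The sets $A_u(d)\cap\pi^{-1}(Y(d))$ cover $I_u$. Indeed, each contribution reaches a reader, so some device that computes it either reads the entry or sends a word for it. Applying (iii) to the largest of these sets gives a layout $\lambda^*\in S_u$ whose restriction $\lambda^*_e$ is needed.

Only the nonlocal restrictions of members of $S_v$ require communication. We supply them by Lemma B.1(i). The source is $\lambda^*_e$ if that layout is local, and $\lambda^*$ otherwise. Thus $H'_e$ is at most five times the total footprint of the needed, nonlocal layouts.

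By (i), a layout $\kappa$ is needed and nonlocal with probability at most $H_e/(\varphi_e(\kappa)\theta_0)$. Hence $\mathbb EH'_e\le5KH_e/\theta_0$. Some value of $\theta$ therefore increases the cost by a factor of at most $5K/\theta_0$. ∎

### D.2 Lower bound

**Proof of Theorem 3(b).** For an integer $s\ge1$, put $k=2^{4s}$, $b=37s$, $h=(k+1)b$ and $m=2h$. All dimensions have size $n=P$.

The program has two matrix inputs $X$ and $Y$, each of weight $2^h/n^2$, and $k$ consumers of weight zero. Consumer $c\in\{1,\dots,k\}$ has dimensions $i_1,\dots,i_4$ and a *target*
$$t^c=(cb,\ h-cb,\ cb,\ h-cb).$$
It reads $X[i_1,i_2]$ and $Y[i_3,i_4]$. For each $j$, it also reads its own vector input indexed by $i_j$, of weight $2^{t^c_j}/(nk)$. Every edge has weight $k$.

For the execution, divide the devices into $k$ groups of size $P/k=2^{m-4s}$. Group $c$ runs consumer $c$, splitting dimension $j$ into $2^{t^c_j-s}$ parts. Each device holds the inputs it reads, so there is no communication. Each matrix costs $2^{2s}$ and each vector costs $2^s/k$. The total is at most $6\sqrt k$.

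Suppose a sharding costs less than $k$. Then it has no communication, so device 0 holds everything it reads. Choose one layout of each consumer $c$, with $a^c_j$ axes on dimension $j$. The vector costs force $a^c_j>t^c_j-8s$. Since $\sum_ja^c_j\le m=\sum_jt^c_j$, we also have $a^c_j<t^c_j+24s$.

Let $R_c$ be the rectangle of $X$ that device 0 reads in this layout. For $c<c'$, we have $a^{c'}_1-a^c_1>b-32s=5s$. So $|R_c\cap R_{c'}|\le|R_c|/(2k)$, and the union of the rectangles has size at least $\frac12\sum_c|R_c|$. The same holds for $Y$. The two matrices together cost at least
$$\frac12\sum_{c=1}^k\Big(2^{h-a^c_1-a^c_2}+2^{h-a^c_3-a^c_4}\Big)\ge k,$$
because the two exponents in each term have nonnegative sum. This is a contradiction.

The ratio is thus at least $\sqrt k/6$, and $\log P=\Theta(k\log k)$. ∎
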